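# A Short Consistency Proof for Robust Model Selection with the Fast and Robust Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salibian-Barrera and Van Aelst (2008) gave a consistency theorem for two model selection criteria that combine regression MM-estimators with the fast and robust bootstrap. A short, self-contained proof of that theorem is presented. It is shown that the rescaled change in loss caused by resampling has a bounded second moment, so that a single Taylor expansion can be averaged over the bootstrap samples. The setting and hypotheses are the original ones, including a fixed number of covariates, one smooth bounded loss for fitting and selection, and bootstrap samples of size $m=o(n)$. Three conditions that the original proof uses without listing them are made explicit: $m\to\infty$, a non-degenerate score, and correction matrices that are bounded in probability for incorrect models. The last is unnecessary if those models are fitted by global minimization. A further assumption of the original proof, which its authors linked to symmetric errors and conjectured to be dispensable, is removed.

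*Key words:* Model selection, MM-estimators, bootstrap, consistency.

*MSC:* 62J05, 62F35, 62F40

## 1 Introduction

A regression model can be judged by how well it predicts, and the bootstrap offers a way to estimate this from the data at hand. For least squares, Shao (1996) showed that minimizing such an estimate identifies the smallest correct model, provided that the bootstrap sample size $m$ diverges more slowly than the sample size $n$. The reason is that resampling charges each correct model a penalty of order $1/m$ per parameter, whereas superfluous parameters improve the fit only by a term of order $1/n$.

Müller and Welsh (2005, 2009) carried this argument over to robust estimators and bounded losses. Salibian-Barrera and Van Aelst (2008), henceforth SVA, made the approach practical for larger models by using the fast and robust bootstrap (FRB) of Salibian-Barrera and Zamar (2002). Their Theorem 1 states that the resulting criteria are consistent. Recently, Huang, Muller and Tarr (2026) treated a variant with fixed weights by checking the conditions of Müller and Welsh (2005), partly through steps of the proof in SVA.

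These robust consistency proofs all pass through the mean and variance of the bootstrap estimator. SVA use a matrix inversion identity for the mean, import a formula for the variance, and then carry out three Taylor expansions. They also assume, within the proof, that the covariance of the MM-estimator is asymptotically proportional to the inverse of the design moment matrix. They associate this assumption with symmetric errors and conjecture that it can be dropped. The moments themselves are delicate, because a resampled design matrix may be singular or nearly so, and convergence in distribution does not control them (see Kato, 2011; Cheng, 2015). In related work on least squares, Song, Zou and Wan (2024) assume a lower bound on the eigenvalues of that matrix.

In this paper we bound the loss and never compute a moment of the estimator. Since the loss is bounded, ill-conditioned bootstrap samples are harmless if their probability is $o(1/m)$. Chebyshev's inequality only gives $O(1/m)$. However, a bootstrap sample is ill-conditioned only when both of its halves are atypical, and this squares the bound. The rest of the proof needs one Taylor expansion, centered at the fitted value. We work under the hypotheses of SVA and three conditions that their proof uses tacitly: $m$ diverges, the score is non-degenerate, and the FRB correction stays bounded in probability for incorrect models. Their extra covariance assumption is not needed.

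The final comparison of models follows Shao (1996), and the use of the estimating equations to cancel the linear term is taken from SVA. Splitting a Gram matrix into blocks is a familiar way to control its inverse (see Findley and Wei, 2002; Chan and Ing, 2011). Much sharper lower-tail bounds are also known (Oliveira, 2016), but none of these results is required here.

Section 2 sets up the selection criteria and Section 3 recalls the FRB. The theorem is stated and discussed in Section 4, and an example concerning the correction matrix follows in Section 5. Section 6 concludes, and the proof is in the Appendix.

## 2 Definitions

Consider the linear model

$$y_i=\mathbf x_i^\top\boldsymbol\beta+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $\boldsymbol\beta\in\mathbb R^p$, $p$ fixed and $\sigma>0$. The errors are independent. The covariates are either fixed, or random and independent of the errors.

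A model is a set $\alpha\subset\{1,\dots,p\}$ of $p_\alpha$ indices, with covariate vectors $\mathbf x_{\alpha i}$. Within a collection $\mathcal A$ of candidates, let $\mathcal A_c$ consist of the *correct* models, which contain every index at which $\boldsymbol\beta$ is non-zero. For these, $\boldsymbol\beta_\alpha$ denotes the corresponding subvector of $\boldsymbol\beta$. We suppose that there is a *true* model $\alpha_0\in\mathcal A_c$, with $p_{\alpha_0}<p_\alpha$ for all other $\alpha\in\mathcal A_c$.

Let $\rho$ be the loss function of an MM-estimator (Yohai, 1987), so that $\rho$ is even, bounded and non-decreasing on $[0,\infty)$, and put $\psi=\rho'$. As in SVA, the error moments

$$\kappa=E\,\psi'(\epsilon_i),\qquad \nu=E\,\psi(\epsilon_i)^2$$

do not depend on $i$. This is the case for identically distributed errors, whether symmetric or not.

With $\hat\sigma_n$ the S-scale of the full model, the average loss in model $\alpha$ is

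$$L_\alpha(\mathbf b)=\frac1n\sum_{i=1}^n\rho\left(\frac{y_i-\mathbf x_{\alpha i}^\top\mathbf b}{\hat\sigma_n}\right).$$

The MM-estimator $\hat{\boldsymbol\beta}_\alpha$ is a stationary point of $L_\alpha$, that is,

$$\sum_{i=1}^n\psi(u_{\alpha i})\,\mathbf x_{\alpha i}=\mathbf 0,\qquad u_{\alpha i}=\frac{y_i-\mathbf x_{\alpha i}^\top\hat{\boldsymbol\beta}_\alpha}{\hat\sigma_n}.\tag{2}$$

Let $\hat{\boldsymbol\beta}^{R*}_\alpha$ be its FRB version, defined in the next section. Write $E_*$ and $P_*$ for expectation and probability given the data. The two criteria are

$$M^{\rm pe}_{m,n}(\alpha)=\hat\sigma_n^2\,E_*L_\alpha(\hat{\boldsymbol\beta}^{R*}_\alpha),\tag{3}$$

$$M^{\rm ppe}_{m,n}(\alpha)=\hat\sigma_n^2\left\{L_\alpha(\hat{\boldsymbol\beta}_\alpha)+\frac{\delta(n)\,p_\alpha}{n}\right\}+M^{\rm pe}_{m,n}(\alpha),\tag{4}$$

where $\delta(n)$ is a penalty sequence. Their minimizers over $\mathcal A$ are denoted by $\hat\alpha^{\rm pe}_{m,n}$ and $\hat\alpha^{\rm ppe}_{m,n}$.

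## 3 Fast and robust bootstrap

We fix a model and omit the subscript $\alpha$ on the quantities defined here. Let $w_i=\psi(u_i)/u_i$, with $w_i=\psi'(0)$ if $u_i=0$. The weights in SVA are $\omega_i=w_i/\hat\sigma_n$. Put

$$\mathbf A=\frac1n\sum_{i=1}^n w_i\,\mathbf x_i\mathbf x_i^\top,\qquad \mathbf H=\frac1n\sum_{i=1}^n\psi'(u_i)\,\mathbf x_i\mathbf x_i^\top,\qquad \mathbf K=\mathbf H^{-1}\mathbf A.$$

Draw $m$ observations with replacement, each keeping its residual and weight, and let

$$\mathbf A_*=\frac1m\sum_{j=1}^m w_j^*\,\mathbf x_j^*\mathbf x_j^{*\top},\qquad \mathbf v_*=\frac1m\sum_{j=1}^m\psi(u_j^*)\,\mathbf x_j^*.$$

Weighted least squares on this bootstrap sample gives $\hat{\boldsymbol\beta}+\hat\sigma_n\mathbf A_*^{-1}\mathbf v_*$. The FRB multiplies the displacement from $\hat{\boldsymbol\beta}$ by the correction matrix $\mathbf K$, which gives

$$\hat{\boldsymbol\beta}^{R*}=\hat{\boldsymbol\beta}+\hat\sigma_n\mathbf h_*,\qquad \mathbf h_*=\mathbf K\mathbf A_*^{-1}\mathbf v_*.\tag{5}$$

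If an inverse in (5) does not exist, $\hat{\boldsymbol\beta}^{R*}$ may be given any value in $\mathbb R^{p_\alpha}$. The statement $\mathbf K=O_p(1)$ is understood to include that $\mathbf H$ is invertible with probability tending to one.

## 4 Consistency

Conditions (A1)–(A6) below are those of SVA, less some requirements that we do not need. Conditions (B1)–(B3) are the tacit ones mentioned in the Introduction.

**Theorem 1** *In the setting of Sections 2 and 3, assume that*

*(A1) for each $\alpha\in\mathcal A$, the matrices $n^{-1}\sum\mathbf x_{\alpha i}\mathbf x_{\alpha i}^\top$ and $n^{-1}\sum\omega_{\alpha i}\mathbf x_{\alpha i}\mathbf x_{\alpha i}^\top$ converge in probability to non-singular limits $\Gamma_\alpha$ and $\Gamma_\alpha^\omega$, and $n^{-1}\sum\|\mathbf x_{\alpha i}\|^4=O_p(1)$;*

*(A2) $m=o(n)$ and $\delta(n)=o(n/m)$;*

*(A3) equation (2) holds for each $\alpha\in\mathcal A$;*

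*(A4) $\hat\sigma_n-\sigma=O_p(n^{-1/2})$, and $\hat{\boldsymbol\beta}_\alpha-\boldsymbol\beta_\alpha=O_p(n^{-1/2})$ for each $\alpha\in\mathcal A_c$;*

*(A5) $\psi$ and $\psi'$ are uniformly continuous, and $\kappa>0$;*

*(A6) for each $\alpha\notin\mathcal A_c$, $\liminf_n L_\alpha(\hat{\boldsymbol\beta}_\alpha)>\lim_n L_{\alpha_0}(\hat{\boldsymbol\beta}_{\alpha_0})$ almost surely;*

*and that*

*(B1) $m\to\infty$;*

*(B2) $\nu>0$;*

*(B3) for each $\alpha\notin\mathcal A_c$, either $\mathbf K_\alpha=O_p(1)$ or $\hat{\boldsymbol\beta}_\alpha$ is a global minimizer of $L_\alpha$.*

*Then*

$$\lim_{n\to\infty}P(\hat\alpha^{\rm pe}_{m,n}=\alpha_0)=\lim_{n\to\infty}P(\hat\alpha^{\rm ppe}_{m,n}=\alpha_0)=1.$$

**Remark 1** *Conditions (B1)–(B3) are absent from the printed statement in SVA, and we do not claim the result without them. Each is used in the original proof. Condition (B1) is needed there for $\mathbf v_*=o_p(1)$. Condition (B2) is the positivity of the variance factor, on which the comparison of correct models rests. Finally, $\mathbf K_\alpha=O_p(1)$ is asserted there for all models without argument. We prove it for correct models, and Section 5 shows how it can fail for incorrect ones.*

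**Remark 2** *The proof shows that resampling adds $\nu p_\alpha/(2\kappa m)+o_p(1/m)$ to the average loss of a correct model. Skewness of the errors can alter the covariance of $\hat{\boldsymbol\beta}_\alpha$ through the estimated scale. That covariance plays no part here, since the scale is frozen in (5). Under the conditions of Theorem 1, this confirms the conjecture of SVA.*

## 5 Example – A singular correction matrix

Condition (A5) controls $\mathbf H$ only for correct models. The following illustration is not used in the proof.

Let $\mathbf x_i=(1,(-1)^i)^\top$ and $y_i=4a(-1)^i+\epsilon_i$. The errors have a symmetric unimodal density on $[-a,a]$, with $a$ chosen to make their scale one. Take a smooth loss with $\psi'>0$ on $[-a,a]$ and with $\psi$ equal to a positive constant on $[2a,6a]$. Suppose that the full-model estimates are strongly consistent and satisfy (A4), as is usual for such errors (see Davies, 1990).

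Now fit the intercept-only model with $n$ even. Once $5/6\le\hat\sigma_n\le3/2$, every $|y_i|/\hat\sigma_n$ lies in $[2a,6a]$, and exactly half of the $y_i$ are positive. Hence $\hat\beta_\alpha=0$ solves (2). The average weight has a positive limit, and the average loss is at least $\rho(2a)>E\rho(\epsilon_1)$. Along even $n$, this model therefore meets all the requirements placed on it by SVA. Yet $\mathbf H=0$, so its correction matrix does not exist.

## 6 Conclusions

Under the conditions of Theorem 1, consistency of FRB model selection follows from a quadratic bound on the loss and two elementary moment inequalities. The bounded loss, introduced to limit the influence of outliers, also limits the influence of ill-conditioned bootstrap samples. This is why no bias calculation, bootstrap variance theorem, central limit theorem or symmetry assumption is needed.

## 7 Appendix

**Proof of Theorem 1** In Steps 1–3 we fix a model and write $L$, $\Gamma$, $\mathbf x_i$, etc. without the subscript $\alpha$. Matrix norms are Frobenius norms, and $o_p$ and $O_p$ refer to the joint law of the data and the bootstrap sample. The letter $C$ denotes an $O_p(1)$ quantity that depends only on the data and may change from line to line. Bounds involving $C$ need only hold on a set of data whose probability tends to one.

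If $f$ has finite limits at $\pm\infty$ and $f'$ is uniformly continuous, then $f'$ vanishes at $\pm\infty$ (Barbălat's lemma). Indeed, for small $\eta$, $f'(t)$ is uniformly close to $\{f(t+\eta)-f(t)\}/\eta$, which tends to zero. Applying this to $\rho$ and then to $\psi$ shows that $\psi$ and $\psi'$ vanish at infinity and are bounded. Since $\psi(0)=0$ and $t\psi(t)\ge0$, we also have $0\le w_i\le\sup|\psi'|$.

*Step 1: the Taylor expansion.* Let $\mathbf H(\mathbf h)=n^{-1}\sum\psi'(u_i-\mathbf x_i^\top\mathbf h)\,\mathbf x_i\mathbf x_i^\top$, so that $\mathbf H(\mathbf 0)=\mathbf H$. By (A3) the gradient of $L$ vanishes at $\hat{\boldsymbol\beta}$. Hence for every $\mathbf h$ there is $\theta\in[0,1]$ with

$$L(\hat{\boldsymbol\beta}+\hat\sigma_n\mathbf h)-L(\hat{\boldsymbol\beta})=\tfrac12\,\mathbf h^\top\mathbf H(\theta\mathbf h)\,\mathbf h.\tag{6}$$

Because $\rho$ and $\psi'$ are bounded, it follows that

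$$|L(\hat{\boldsymbol\beta}+\hat\sigma_n\mathbf h)-L(\hat{\boldsymbol\beta})|\le C\min(1,\|\mathbf h\|^2)\quad\text{for all }\mathbf h.\tag{7}$$

*Step 2: a second moment bound.* Put $Z=m\{L(\hat{\boldsymbol\beta}^{R*})-L(\hat{\boldsymbol\beta})\}$. We show that

$$\mathbf K=O_p(1)\quad\Longrightarrow\quad E_*Z^2\le C.\tag{8}$$

Given the data, $\mathbf v_*$ and $\mathbf A_*-\mathbf A$ are averages of $m$ i.i.d. centered terms, the former by (A3). For such terms, expanding the power gives $E\|\sum\xi_j\|^2=mE\|\xi_1\|^2$ and $E\|\sum\xi_j\|^4\le3m^2E\|\xi_1\|^4$. The fourth moment condition in (A1) thus yields

$$E_*\|\mathbf v_*\|^4\le C/m^2,\qquad E_*\|\mathbf A_*-\mathbf A\|^2\le C/m.\tag{9}$$

Let $\lambda$ be the smallest eigenvalue of $\mathbf A$. Since $\mathbf A$ converges to the positive definite matrix $\sigma\Gamma^\omega$, we have $1/\lambda\le C$. Let $G$ be the event that the smallest eigenvalue of $\mathbf A_*$ is at least $\lambda/6$.

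Split the bootstrap sample into two independent parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, both at least $m/3$ for $m\ge2$. Let $\mathbf A_*^{(1)}$ and $\mathbf A_*^{(2)}$ be the versions of $\mathbf A_*$ computed from them. All summands are positive semidefinite, so $\mathbf A_*-\frac13\mathbf A_*^{(k)}$ is positive semidefinite for $k=1,2$. Thus $G$ occurs as soon as one of the $\mathbf A_*^{(k)}$ is within $\lambda/2$ of $\mathbf A$. By independence, Chebyshev's inequality and (9) applied to each part,

$$P_*(G^c)\le\prod_{k=1}^2P_*\big(\|\mathbf A_*^{(k)}-\mathbf A\|>\lambda/2\big)\le C/m^2.\tag{10}$$

If $\mathbf K=O_p(1)$, then (5) gives $\|\mathbf h_*\|\le C\|\mathbf v_*\|$ on $G$. Hence, by (7),

$$|Z|\le Cm\|\mathbf v_*\|^2+Cm\,\mathbf 1_{G^c},$$

and (8) follows from (9) and (10).

*Step 3: correct models.* Let $\alpha\in\mathcal A_c$. Then $u_i=s\epsilon_i-\mathbf x_i^\top\mathbf d$, where by (A4)

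$$s=\sigma/\hat\sigma_n=1+o_p(1),\qquad \mathbf d=(\hat{\boldsymbol\beta}-\boldsymbol\beta_\alpha)/\hat\sigma_n=O_p(n^{-1/2}).$$

Let $g$ be $\psi'$ or $\psi^2$. As $g$ is continuous and vanishes at infinity, $\sup_t|g(at-z)-g(t)|$ is bounded and tends to zero as $(a,z)\to(1,0)$. For each $\eta>0$ it is therefore at most $\eta+c_\eta(|a-1|+|z|)$, with a constant $c_\eta$. Consequently, for all $\mathbf h$,

$$\Big\|\frac1n\sum_{i=1}^n\{g(u_i-\mathbf x_i^\top\mathbf h)-g(\epsilon_i)\}\,\mathbf x_i\mathbf x_i^\top\Big\|\le C\big\{\eta+c_\eta(|s-1|+\|\mathbf d\|+\|\mathbf h\|)\big\},$$

where $C$ does not depend on $\eta$. Moreover, given the covariates, $n^{-1}\sum\{g(\epsilon_i)-Eg(\epsilon_i)\}\mathbf x_i\mathbf x_i^\top$ has mean squared norm $O_p(1/n)$. Since $\eta$ is arbitrary, for any random $\mathbf h_n=o_p(1)$ we obtain

$$\sup_{0\le\theta\le1}\|\mathbf H(\theta\mathbf h_n)-\kappa\Gamma\|=o_p(1),\qquad \mathbf S:=\frac1n\sum_{i=1}^n\psi(u_i)^2\,\mathbf x_i\mathbf x_i^\top=\nu\Gamma+o_p(1).\tag{11}$$

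In particular $\mathbf H=\kappa\Gamma+o_p(1)$, so $\mathbf K=O_p(1)$ and (8) applies.

By (9) and (B1), $\sqrt m\,\mathbf v_*=O_p(1)$ and $\mathbf A\mathbf A_*^{-1}=\mathbf I+o_p(1)$. Hence (5) gives $\sqrt m\,\mathbf h_*=(\kappa\Gamma)^{-1}\sqrt m\,\mathbf v_*+o_p(1)$. Substituting this in (6) and using (11),

$$Z=Q+R,\qquad Q=\frac{m}{2\kappa}\,\mathbf v_*^\top\Gamma^{-1}\mathbf v_*,\qquad R=o_p(1).$$

By (8) and (9), $E_*R^2\le C$. For each $\eta>0$, the Cauchy–Schwarz inequality gives

$$E_*|R|\le\eta+\{E_*R^2\;P_*(|R|>\eta)\}^{1/2}=\eta+o_p(1),$$

because $P_*(|R|>\eta)$ has expectation $P(|R|>\eta)\to0$. Thus $E_*R=o_p(1)$. Since $mE_*(\mathbf v_*\mathbf v_*^\top)=\mathbf S$, we conclude from (11) that

$$E_*Z=\frac{1}{2\kappa}\operatorname{tr}(\Gamma^{-1}\mathbf S)+o_p(1)=\frac{\nu\,p_\alpha}{2\kappa}+o_p(1).\tag{12}$$

Finally, (7) with $\mathbf h=-\mathbf d$ gives

$$L(\hat{\boldsymbol\beta})=L(\boldsymbol\beta_\alpha)+O_p(1/n),\tag{13}$$

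and $L(\boldsymbol\beta_\alpha)=n^{-1}\sum\rho(s\epsilon_i)$ is the same for all correct models.

*Step 4: comparison with the true model.* Let $M$ be either criterion, with $k=1$ for (3) and $k=2$ for (4). Put $\Delta_\alpha=L_\alpha(\hat{\boldsymbol\beta}_\alpha)-L_{\alpha_0}(\hat{\boldsymbol\beta}_{\alpha_0})$. By (A2) the penalty in (4) is $o(1/m)$, so

$$\frac{M(\alpha)-M(\alpha_0)}{\hat\sigma_n^2}=k\Delta_\alpha+\frac{E_*Z_\alpha-E_*Z_{\alpha_0}}{m}+o(1/m).\tag{14}$$

If $\alpha\ne\alpha_0$ is correct, then $\Delta_\alpha=O_p(1/n)=o_p(1/m)$ by (13) and (A2). By (12), $m$ times (14) converges in probability to $\nu(p_\alpha-p_{\alpha_0})/(2\kappa)$, which is positive by (A5) and (B2).

If $\alpha$ is incorrect, then $E_*Z_\alpha\ge-C$. This follows from (8) under the first alternative of (B3), and from $Z_\alpha\ge0$ under the second. Hence (14) is at least $k\Delta_\alpha-o_p(1)$, while $\liminf_n\Delta_\alpha>0$ almost surely by (A6).

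In both cases $P\{M(\alpha)>M(\alpha_0)\}\to1$. Since $\mathcal A$ is finite, the theorem follows. ■
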